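# Optimal oracle inequalities for loss tilting under covariate shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Target-induced loss tilting (TILT) learns a predictor from a class $\mathcal F$ with the help of an offset from an auxiliary class $\mathcal B$, which is then discarded. The oracle inequality of Yamamoto and Wainwright charges for $\mathcal B$ as if the offset had to be estimated from noisy labels. We show that this charge is avoidable. For the same loss and approximation error, and for arbitrary source and target distributions, we prove an oracle inequality in which $\mathcal B$ enters only through the square of its entropy integral, with no dependence on the noise. For metric entropy of order $u^{-\alpha}$, the auxiliary cost falls from $n^{-2/(2+\alpha)}$ to $n^{-\min\{1,2/\alpha\}}$, up to logarithms at $\alpha=2$. For $\alpha\neq2$ the remainder is minimax optimal jointly in both sample sizes and the tilting parameter $\lambda\le 1$, and the TILT minimizer does not attain it. A second procedure gives leading constant one with exponential tails. Under a bounded density ratio, it also covers the ordinary target risk.

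## 1 Introduction

A predictor intended for deployment often has to come from a restricted class, such as a linear model or a small network. Under covariate shift, the member of this class that best fits the labeled source data may predict poorly on the target population. Importance weighting [Shi00] corrects the mismatch, but it relies on a density ratio that may be irregular, unbounded or undefined.

Yamamoto and Wainwright [YW26] proposed TILT as an alternative. A predictor $f\in\mathcal F$ is trained together with an offset $b\in\mathcal B$, which explains the source residuals and is kept small on the target inputs. Their main theorem is an oracle inequality valid for every source–target pair. Its estimation term is that of noisy regression over $\mathcal F+\mathcal B$. A nonparametric auxiliary class therefore imposes a nonparametric rate, even when $\mathcal F$ has two elements.

In this paper we determine how much the auxiliary class has to cost. The main observation is that two predictors can be compared without estimating the offset. It suffices to remove from their difference the part that offsets could explain, and this operation uses no labels. The label noise then interacts only with the complexity of $\mathcal F$.

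**Contributions.** First, Theorem 1 strengthens the oracle inequality of [YW26] for all sample sizes and all values of the tilting parameter $\lambda$. The entropy of $\mathcal B$ is replaced by a squared entropy integral that does not multiply the noise variance. In particular, every auxiliary class with a finite Dudley integral has parametric cost.

Second, Theorem 2 gives a high-probability inequality with leading constant one. If the density ratio is bounded, its remainder stays bounded as $\lambda\to0$. Corollary 1 applies the two theorems to misspecified linear models and to ReLU networks.

Third, Theorem 3 gives a matching minimax lower bound. Our estimators differ from the TILT minimizer, and Proposition 2 shows that some change is necessary.

**Organization.** Section 2 describes the problem and the two procedures, and Section 3 states their guarantees. Section 4 discusses limitations. The main proofs are in the appendices.

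### 1.1 Related work

**Importance weighting and balancing.** General bounds for estimated importance weights [XXKW26] and for doubly robust learning [KMI23, LM25] involve the error of a density-ratio estimate. The fast rate of [LM25] avoids this dependence, but requires a well-specified parametric class. Balancing methods instead match source and target on a family of test functions [HSGBS07, MMR09, BF22], as do multicalibrated weights [GRSW22]. For linear functionals, it is known that balancing gives root-$n$ rates under complexity conditions on the regression function, without smoothness of the ratio [Kal20, HW21]. Theorem 2 carries this principle over to fast excess-risk bounds, with no overlap condition when $\lambda>0$. Its weights are built by defensive forecasting [VTS05].

**Misspecification under shift.** Besides [YW26], the closest work is disagreement-based regression [ACK24]. For finite $\mathcal F$, bounded labels and a density ratio at most $W$, it uses pairwise comparisons to attain target risk of order $\inf_f\|f-f^*\|_\infty^2+W\log|\mathcal F|/n$. This corresponds to the case of Theorem 1 in which $\mathcal B$ is a sup-norm ball.

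**Tests and aggregation.** Our comparisons are closest-pair tests between convex sets [Bir83, GJN15]. We combine them through the von Neumann winner of [DHSSZ15]. The last step of our second procedure is a midpoint variant [KRV24] of Audibert's star algorithm [Aud07]. Squared global complexities are familiar from optimistic rates [SST10], where they require a small optimal loss. Here they appear at every noise level.

## 2 Problem and method formulation

We observe $n$ i.i.d. pairs $(x_i,y_i)$ with $x_i\sim P$ and $y_i=f^*(x_i)+\xi_i$, and independently $m$ i.i.d. covariates from $Q$. The distributions $P,Q$ on $\mathcal X\subset\mathbb R^d$ are unknown. They have densities $p,q$ with respect to a common measure, which we omit from integrals. We write $P_n,Q_m$ for the empirical measures and $\|\cdot\|_P,\|\cdot\|_Q,\|\cdot\|_n,\|\cdot\|_m$ for the corresponding $L^2$ norms. The letter $c$ denotes universal constants.

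For $\lambda>0$, TILT minimizes
$$\widehat{\mathcal L}(f,b)=\frac1n\sum_{i=1}^n\big(f(x_i)+b(x_i)-y_i\big)^2+\lambda\|b\|_m^2$$
over $\mathcal F\times\mathcal B$. The associated risk, approximation error and loss are
$$\mathcal R_\lambda(f,b)=\frac{\|f+b-f^*\|_P^2}{\lambda}+\|b\|_Q^2,\qquad A_\lambda=\inf_{\mathcal F\times\mathcal B}\mathcal R_\lambda,\qquad \mathcal E_\lambda^2(f)=\int (f-f^*)^2\frac{pq}{p+\lambda q}.$$
Pointwise minimization [YW26, Proposition 1] gives
$$\mathcal E^2_\lambda(f)\le\mathcal R_\lambda(f,b)\quad\text{for every measurable } b, \tag{1}$$
with equality at $b_f^*=v_\lambda(f^*-f)$, where $v_\lambda=p/(p+\lambda q)$. Throughout, $0/0=0$. When $Q\ll P$, these statements extend to $\lambda=0$, and $\mathcal E_0^2(f)=\|f-f^*\|_Q^2$.

We work under the regularity conditions of [YW26], including the bound on $f^*$ that their proof uses.

> **(SR)** The function $f^*$ and all members of $\mathcal F$ and $\mathcal B$ are bounded by $B$. Given $x_i$, the noise $\xi_i$ is centered and sub-Gaussian with variance proxy $\sigma^2$.

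Let $N(u;\mathcal G)$ be the least size of a $u$-net contained in $\mathcal G$, for the sup norm over $\mathcal X$. Put $H(u;\mathcal G)=1+\log N(u;\mathcal G)$. Theorem 1 of [YW26] states that, for $s,\delta\in(0,1)$,
$$\mathbb E\,\mathcal E_\lambda^2(\hat f_{\rm TILT})\le(1+s)A_\lambda+\frac{c(B^2+\sigma^2)}{s}\Big\{\frac{H(\delta;\mathcal F+\mathcal B)}{\lambda n}+\frac{H(\delta;\mathcal B)}{m}\Big\}+\frac{c(B+\sigma)\delta}{\lambda}. \tag{2}$$

Our bounds measure the auxiliary class by the truncated entropy integral
$$\mathcal D_k(\mathcal B)=\int_0^{\rho}\sqrt{1\wedge\frac{H(u;\mathcal B)}{k}}\;du,\qquad \rho=\sup_{b\in\mathcal B}\|b\|_\infty .$$

**Nets.** Both procedures use the following objects, for an effective sample size $k\ge1$ specified below. Fix $\delta\in[0,B]$ with $H(\delta;\mathcal F)<\infty$, and let $\mathcal F_\delta$ be a minimal $\delta$-net of $\mathcal F$. Put $u_j=2^{-j}\rho$ and $\mathcal B_0=\{0\}$. For $j\ge1$, let $\mathcal B_j$ be a minimal $u_j$-net of $\mathcal B$, and define
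$$\ell_j=1+j+\log|\mathcal B_j|\in[1,\infty],\qquad J=\max\{j\ge0:\ell_j\le k\},\qquad \eta=u_J+\delta .$$
For $j\le J$, let $\pi_jb$ be a nearest point to $b$ in $\mathcal B_j$. The set of links $\mathcal A_j=\{\pm(\pi_jb-\pi_{j-1}b):b\in\mathcal B\}$ has at most $e^{2\ell_j}$ elements, each bounded by $3u_j$.

### 2.1 The tilted tournament

Take $k=n_\lambda:=\min\{\lambda n,m\}$ and $L=H(\delta;\mathcal F)$. If $k<1$, output any member of $\mathcal F$. Otherwise let $I=\max\{j:\ell_j\le L\wedge k\}$. Scales up to $I$ are no more complex than $\mathcal F$, and we include them in the candidates. The finer scales are convexified:
$$\Theta=\mathcal F_\delta\times\mathcal B_I,\qquad \mathcal K_0=\sum_{j=I+1}^J\operatorname{conv}(\mathcal A_j),\qquad \mathcal K=\mathcal K_0+\{r:\|r\|_\infty\le\eta\}.$$
For pairs of functions, define the population and empirical inner products
$$\langle(g,\tilde g),(h,\tilde h)\rangle=\lambda^{-1}P(gh)+Q(\tilde g\tilde h),\qquad \langle(g,\tilde g),(h,\tilde h)\rangle_e=\lambda^{-1}P_n(gh)+Q_m(\tilde g\tilde h).$$
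In the second, pairs are identified with their evaluation vectors in $\mathbb R^{n+m}$. Write $\iota r=(r,r)$ and $Y=(y,0)$. For $\theta=(f,\bar b)\in\Theta$, write $G_\theta=(f+\bar b,\bar b)$.

1. For $\theta,\theta'\in\Theta$, project $G_\theta-G_{\theta'}$ onto the compact convex set $\iota(2\mathcal K)$ in the norm $\|\cdot\|_e$. Call the residual $z_{\theta\theta'}$.
2. Form the payoff $\Gamma(\theta,\theta')=\langle z_{\theta\theta'},\,G_\theta+G_{\theta'}-2Y\rangle_e$.
3. Find a distribution $\hat\mu$ on $\Theta$ such that $\sum_\theta\hat\mu(\theta)\Gamma(\theta,\theta')\le0$ for all $\theta'$. Output the first component $\hat f\in\mathcal F$ of a draw from $\hat\mu$.

Since $\mathcal K$ is symmetric, $\Gamma$ is antisymmetric, and $\hat\mu$ exists by the minimax theorem. If $\mathcal K=\{0\}$, then $\lambda\Gamma$ is a difference of TILT objectives. In general, the residuals do not depend on the labels.

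### 2.2 Calibrated weights

The second procedure rests on an identity that holds for arbitrary weights.

**Proposition 1 (Transfer identity).** *Let $\lambda\ge0$, let $w,f,b,h$ be bounded functions with $\mathcal R_\lambda(f,b)<\infty$, and put $v=1-\lambda w$. Then*
$$\mathcal R_\lambda(f+h,b-vh)=\mathcal R_\lambda(f,b)+P\big[w\{(f+h-f^*)^2-(f-f^*)^2\}\big]+\int(2bh-vh^2)(wp-vq).$$

*Proof.* The source residual $e=f+b-f^*$ becomes $e+\lambda wh$. The risk therefore changes by $P[w(2eh+(1-v)h^2)]-Q[v(2bh-vh^2)]$. This also holds at $\lambda=0$, where $v=1$ and $e=0$ $P$-almost surely. Now substitute the definition of $e$. ∎

So weighted least squares controls the tilted loss once the last integral is small. This does not require $w$ to be close to any density ratio.

Let $W>0$ be a known number such that
$$\lambda W\le1\qquad\text{and}\qquad q\le W(p+\lambda q). \tag{3}$$
For $\lambda>0$, the choice $W=1/\lambda$ is always valid. Take $k=\min\{n/W,m\}$ and any $L\ge H(\delta;\mathcal F)$. If $k<6L$, output any member of $\mathcal F$.

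Otherwise we use a finite family of bounded tests $\phi(x,w)$, continuous in $w$. They have initial capitals $C_0(\phi)>0$ that sum to at most one. The family is listed in Appendix B. Let $\bar\phi$ denote $\phi$ clipped to $[-\frac12,\frac12]$.

1. Mark each of $T=\lfloor(1+W)k/6\rfloor$ rounds independently as *source* with probability $W/(1+W)$, and as *target* otherwise. Redraw the marks until at most $n/2$ are source and at most $m$ are target. Round $i$ reads the next unused covariate $X_i$ of the marked sample.
2. Before round $i$, let $w_i(x)$ be the smallest $w\in[0,W]$ with $\sum_\phi C_{i-1}(\phi)\bar\phi(x,w)\ge0$, or $W$ if there is none. Put $v_i=1-\lambda w_i$. After the round, set $C_i(\phi)=C_{i-1}(\phi)(1+U_i(\phi))$, where
$$U_i(\phi)=\bar\phi(X_i,w_i(X_i))\times\begin{cases}w_i(X_i)/W&\text{in a source round,}\\-v_i(X_i)&\text{in a target round.}\end{cases}$$
3. Let $\hat w=T^{-1}\sum_iw_i$. Let $\|g\|_{\hat w}^2$ be the average of $\hat wg^2$ over the last $\lceil n/2\rceil$ source observations. Output $\tilde f=(f_1+f_2)/2$, where
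$$f_1\in\arg\min_{f\in\mathcal F_\delta}\|y-f\|_{\hat w}^2,\qquad f_2\in\arg\min_{f\in\mathcal F_\delta}\Big\{\big\|y-\tfrac{f_1+f}2\big\|_{\hat w}^2+\tfrac18\|f-f_1\|_{\hat w}^2\Big\}.$$

## 3 Learning-theoretic guarantees

**Main excess risk bound.** Our first result concerns the tournament.

**Theorem 1 (Noise-free auxiliary complexity).** *Under (SR), for every $\lambda>0$ and all $P,Q$,*
$$\big(\mathbb E\,\mathcal E_\lambda^2(\hat f)\big)^{1/2}\le A_\lambda^{1/2}+c\Big\{(B+\sigma)\sqrt{\frac{H(\delta;\mathcal F)}{\lambda n}}+\mathcal D_{n_\lambda}(\mathcal B)+\delta\Big\}.$$
*Consequently, for every $s\in(0,1)$,*
$$\mathbb E\,\mathcal E_\lambda^2(\hat f)\le(1+s)A_\lambda+\frac cs\Big\{(B^2+\sigma^2)\frac{H(\delta;\mathcal F)}{\lambda n}+\mathcal D^2_{n_\lambda}(\mathcal B)+\delta^2\Big\}. \tag{4}$$

The proof is in Appendix A. We note four consequences.

- The theorem recovers the right-hand side of (2) for all $n,m,\lambda$; see Appendix A.4.
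- If $\log N(u;\mathcal B)\lesssim u^{-\alpha}$, splitting the integral at $k^{-1/\alpha}$ gives $\mathcal D_k^2(\mathcal B)\lesssim\psi_\alpha(k)$, where
$$\psi_\alpha(k)=\begin{cases}k^{-1},&\alpha<2,\\k^{-1}\log^2(ek),&\alpha=2,\\k^{-2/\alpha},&\alpha>2.\end{cases}$$
For comparison, take $\lambda=1$ and $m=n$. The auxiliary cost in (2) is then $n^{-1/(1+\alpha)}$, or $n^{-2/(2+\alpha)}$ if TILT is run on a well-chosen net.
- We always have $\mathcal D_k(\mathcal B)\le\rho$. Small offsets are thus cheap however complex they are. This is a finite-sample form of the self-localization that [YW26] observed at the population level.
- By Jensen's inequality, the $\hat\mu$-average of the predictors obeys the same bounds. For convex $\mathcal F$, no randomization is needed.

**Leading constant one.** If $\mathcal F$ is misspecified, the term $sA_\lambda$ can dominate the remainder in (4). The calibrated weights remove it.

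**Theorem 2 (Sharp oracle inequality).** *Assume (SR) and (3) with $\lambda\ge0$. Let $k=\min\{n/W,m\}$ and $L\ge H(\delta;\mathcal F)$. For every $t\ge1$, with probability at least $1-5e^{-tL}$,*
$$\mathcal E_\lambda^2(\tilde f)\le A_\lambda+ct\Big\{\frac{\sigma^2WL}{n}+\frac{B^2L}{k}+\mathcal D_k^2(\mathcal B)+B\delta\Big\}.$$
*The bound with $t=1$ also holds in expectation.*

The proof is in Appendix B. The estimate is a midpoint of two members of $\mathcal F$, so it lies in $\mathcal F$ when the class is convex. Compared with (4), the price of the sharp constant is the term $B^2L/m$ and a linear dependence on $\delta$.

With $W=1/\lambda$, nothing is assumed about $(P,Q)$. If $q\le\Lambda p$ for a known $\Lambda$, we may take $1/W=\lambda+1/\Lambda$. The effective source sample size is then at least $n/\Lambda$ for every $\lambda\ge0$, whereas the bound (2) diverges as $\lambda\to0$.

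**Rates under Hölder smoothness.** Let $C_d^\beta(K)$ denote the Hölder ball of smoothness $\beta$ and radius $K\le B$ on $\mathcal X=[0,1]^d$.

**Corollary 1.** *Let $f^*\in C_d^\beta(K)$. In (a) and (b), let $\mathcal F$ be a $B$-bounded convex subset of a $D$-dimensional linear space. For suitable auxiliary classes, and effective sample sizes at least 2, the following hold with constants depending only on $d,\beta,\gamma,K,B,\sigma$.*

*(a) If $q\le Wp$ and $k=\min\{n/W,m\}$, then*
$$\mathbb E\|\tilde f-f^*\|_Q^2-\inf_{f\in\mathcal F}\|f-f^*\|_Q^2\lesssim\frac{D\log k}{k}+\psi_{d/\beta}(k).$$

*(b) If $\lambda>0$ and $v_\lambda\in C_d^\gamma(K)$, then*
$$\mathbb E\,\mathcal E_\lambda^2(\tilde f)-\inf_{f\in\mathcal F}\mathcal E_\lambda^2(f)\lesssim\frac{D\log n_\lambda}{n_\lambda}+\psi_{d/(\beta\wedge\gamma)}(n_\lambda).$$

*(c) For a suitable class $\mathcal F$ of clipped sparse ReLU networks and arbitrary $P,Q$,*
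$$\mathbb E\,\mathcal E_\lambda^2(\hat f)\lesssim(\lambda n)^{-2\beta/(2\beta+d)}\log^3(\lambda n).$$

The proof is in Appendix C. For $\beta>d/2$, part (a) is a parametric rate up to a logarithm, although the model may be misspecified and the ratio is only bounded. Part (c) improves the network bound of [YW26]. It removes the factor $(1+1/\lambda)^{d/(2\beta+d)}$, the smoothness assumption on $v_\lambda$, and the dependence on $m$. This part needs only a sup-norm ball of offsets, so its mechanism is already present in [ACK24].

**Optimality.** Fix $B=\sigma=1$, exponents $\alpha_F,\alpha_B>0$ and a leading constant $C>1$. The best remainder that can be guaranteed from entropy alone is
$$\mathfrak M=\sup_{\mathcal F,\mathcal B}\ \inf_{\hat f}\ \sup\ \big\{\mathbb E\,\mathcal E_\lambda^2(\hat f)-CA_\lambda\big\}.$$
The outer supremum is over 1-bounded classes with $\log N(u;\mathcal F)\le u^{-\alpha_F}$ and $\log N(u;\mathcal B)\le u^{-\alpha_B}$ for all $u>0$. The infimum is over randomized estimators with values in $\mathcal F$. The inner supremum is over data distributions satisfying (SR).

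**Theorem 3 (Minimax remainder).** *For all $n,m\ge1$ and $\lambda\in[1/n,1]$,*
$$(\lambda n)^{-\frac2{2+\alpha_F}}+n_\lambda^{-\min\{1,2/\alpha_B\}}\ \lesssim\ \mathfrak M\ \lesssim\ (\lambda n)^{-\frac2{2+\alpha_F}}+\psi_{\alpha_B}(n_\lambda),$$
*with constants depending only on $C,\alpha_F,\alpha_B$. The two sides match when $\alpha_B\ne2$. The lower bound also holds for estimators with values in $\operatorname{conv}(\mathcal F)$.*

No refinement of the analysis of TILT can give this rate.

**Proposition 2 (Suboptimality of joint minimization).** *Fix $\alpha>0$, $\lambda=1$ and $m=n$. For all large $n$, there is a problem with standard Gaussian noise, $|\mathcal F|=2$, $\log N(u;\mathcal B)\le u^{-\alpha}$ and $A_1=0$ on which $\mathbb E\,\mathcal E_1^2(\hat f_{\rm TILT})\gtrsim n^{-2/(2+\alpha)}$.*

On the same problem, Theorem 1 gives $O(\psi_\alpha(n))$, which is polynomially smaller for every $\alpha$. Theorem 3 and Proposition 2 are proved in Appendix D.

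## 4 Discussion

An offset that is discarded after training does not have to be learned from the labels. Its statistical cost is a squared entropy integral, and this cost is optimal in the worst case over classes with polynomial entropy of exponent other than two.

Several questions remain. Both procedures work with nets, and we make no claim of computational efficiency. Theorem 3 leaves a logarithmic gap at $\alpha_B=2$, and it does not assert optimality for each individual pair of classes. Finally, our arguments use the geometry of least squares and do not cover the Bregman objectives of [YW26].

## Appendix A. Proof of Theorem 1

**Notation.** If $k<1$, then $\lambda n<1$ and the claim follows from $\mathcal E_\lambda\le2B$. So assume $k\ge1$, and put
$$G^*=(f^*,0),\qquad \varepsilon=B\sqrt{L/(\lambda n)}+\mathcal D_k(\mathcal B)+\delta .$$
Note that $|\Theta|\le e^{2L}$.

Monotonicity of $H$ and the bound $\mathcal D_k(\mathcal B)\ge\rho/\sqrt k$ give
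$$\sum_{j\ge1}u_j\sqrt{1\wedge\ell_j/k}\le2\mathcal D_k(\mathcal B)+\sum_{j\ge1}u_j\sqrt{j/k}\le c\,\mathcal D_k(\mathcal B).$$
Since $\ell_{J+1}>k$ and $\ell_{I+1}>L\wedge k$, it follows that
$$u_J+u_I\sqrt{1\wedge L/k}+\sum_{j=1}^Ju_j\sqrt{\ell_j/k}\le c\,\mathcal D_k(\mathcal B). \tag{5}$$

**Roadmap.** We first show that the selected candidate has small empirical risk when combined with some offset in $3\mathcal K$. We then transfer this bound to the population. The transfer involves only linear functionals of that offset, so taking convex hulls costs nothing.

### A.1 Main argument

The transfer is provided by the following lemma, proved in Appendix A.2.

**Lemma 1 (Generalization over convexified offsets).** *There is a random variable $Z\ge0$ with $\mathbb EZ^2\le c\varepsilon^2$ such that, for all $\theta=(f,\bar b)\in\Theta$ and $r\in3\mathcal K$,*
$$\mathcal E_\lambda(f)\le\|G_\theta+\iota r-G^*\|_e+Z .$$

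Fix $(f,b)\in\mathcal F\times\mathcal B$, and choose $f_0\in\mathcal F_\delta$ within $\delta$ of $f$. Put $\theta_0=(f_0,\pi_Ib)$ and $r_0=b-\pi_Ib+f-f_0$. Telescoping over the links shows that $r_0\in\mathcal K$. The pair
$$e_0=G_{\theta_0}+\iota r_0-G^*=(f+b-f^*,\ b+f-f_0)$$
is deterministic, and $\|e_0\|\le\mathcal R_\lambda(f,b)^{1/2}+\delta$.

For $\theta\in\Theta$, write $z_\theta=z_{\theta\theta_0}=G_\theta-G_{\theta_0}-\iota\beta_\theta$ with $\beta_\theta\in2\mathcal K$. Then
$$e_0+z_\theta=G_\theta+\iota(r_0-\beta_\theta)-G^*,\qquad r_0-\beta_\theta\in3\mathcal K. \tag{6}$$
Since $2r_0\in2\mathcal K$, the projection satisfies $\langle z_\theta,\iota(2r_0-\beta_\theta)\rangle_e\le0$. Hence
$$\begin{aligned}\|e_0+z_\theta\|_e^2-\|e_0\|_e^2&=\langle z_\theta,G_\theta+G_{\theta_0}-2G^*\rangle_e+\langle z_\theta,\iota(2r_0-\beta_\theta)\rangle_e\\&\le\Gamma(\theta,\theta_0)+2\zeta\|z_\theta\|_e,\end{aligned}\tag{7}$$
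where $\zeta=\max_\theta|\langle z_\theta,(\xi,0)\rangle_e|/\|z_\theta\|_e$.

Given the covariates, each $z_\theta$ is fixed, and each ratio is sub-Gaussian with variance proxy at most $\sigma^2/(\lambda n)$. Therefore $\mathbb E\zeta^2\le c\sigma^2L/(\lambda n)$.

Let $V^2=\sum_\theta\hat\mu(\theta)\|e_0+z_\theta\|_e^2$. Averaging (7) under $\hat\mu$ gives $V^2-\|e_0\|_e^2\le2\zeta(V+\|e_0\|_e)$, and so $V\le\|e_0\|_e+2\zeta$. Lemma 1, equation (6) and Minkowski's inequality now yield
$$\big(\mathbb E\,\mathcal E_\lambda^2(\hat f)\big)^{1/2}\le\|e_0\|+2(\mathbb E\zeta^2)^{1/2}+(\mathbb EZ^2)^{1/2}.$$
Taking the infimum over $(f,b)$ proves the first claim. Young's inequality gives (4). ∎

### A.2 Proof of Lemma 1

Fix $\theta=(f,\bar b)$ and $r\in3\mathcal K$. Write $r=r'+r''$ with $r'\in3\mathcal K_0$ and $\|r''\|_\infty\le3\eta$. Then $\|r'\|_\infty\le9u_I$.

Put $\tau=9u_I+3\eta$, and let $r_\theta$ be $b_f^*-\bar b$ clipped to $[-\tau,\tau]$. Define the deterministic functions
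$$\tilde g=\bar b+r_\theta,\qquad g=f-f^*+\tilde g,\qquad e_\theta=(g,\tilde g).$$
We have $|r_\theta|\le3B$ and $|g|\le4B$. By (1), $\mathcal E_\lambda(f)\le\|e_\theta\|$. Set $S=\|e_\theta\|+\|e_\theta\|_e$.

**A population inequality.** Let
$$\chi=gp/\lambda+\tilde gq=(p/\lambda+q)(\tilde g-b_f^*).$$
Wherever $\chi\ne0$, clipping is active and $r_\theta=-\tau\operatorname{sign}\chi$. Thus $\chi(r'-r_\theta)\ge3\eta|\chi|$ pointwise. Since $|g|p/\lambda\le|\chi|+|\tilde g|q$, we obtain
$$\langle e_\theta,\iota(r'-r_\theta)\rangle-3\eta\lambda^{-1}P|g|\ \ge\ -3\eta\,Q|\tilde g|\ \ge\ -3\eta S. \tag{8}$$

**Deviation bounds.** Fix $t\ge1$. We apply Lemma 2 below with $x=6t\ell_j$ to the families indexed by a level $j$, each of size at most $e^{4\ell_j}$. For the families indexed only by $\theta$, we use $x=6tL$. As $\ell_j\ge1+j$, all the resulting bounds hold together with probability at least $1-ce^{-t}$. We claim that, on this event, each of the following is at most $c\sqrt t\,\varepsilon S$, for all $\theta$ and $r'$.

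*(i) The deviation $|\langle e_\theta,\iota r'\rangle_e-\langle e_\theta,\iota r'\rangle|$.* For $I<j\le J$ we have $\ell_j>L$, so there are at most $e^{4\ell_j}$ pairs $(\theta,a)$ with $a\in\mathcal A_j$. Applying Lemma 2 to $ga$ and $\tilde ga$ gives
$$|\langle e_\theta,\iota a\rangle_e-\langle e_\theta,\iota a\rangle|\le cu_j\sqrt{t\ell_j/k}\,S.$$
This extends to $\operatorname{conv}(\mathcal A_j)$ by linearity. Sum over $j$ and use (5).

*(ii) The deviations $\lambda^{-1}|(P_n-P)\phi|$ for $\phi\in\{g^2,\,gr_\theta,\,\eta|g|\}$.* In each case $|\phi|\le4B|g|$, so the deviation is at most $cB\sqrt{tL/(\lambda n)}\,S$.

*(iii) The deviation $|(Q_m-Q)(\tilde gr_\theta)|$.* It is at most $c\sqrt t\,\tau\sqrt{1\wedge L/k}\,S$, and (5) applies.

*(iv) The deviation $|(Q_m-Q)\tilde g^2|$.* Put $\phi_j=(|\pi_j\bar b|-u_j-\tau)_+$ for $0\le j\le I$. Since $\|\tilde g-\pi_j\bar b\|_\infty\le u_j+\tau$, we have $0\le\phi_j\le|\tilde g|$ and $|\tilde g|-\phi_I\le3\tau$. Also $\phi_0=0$ and $|\phi_j-\phi_{j-1}|\le4u_j$. Decompose
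$$\tilde g^2=\sum_{j=1}^I(\phi_j^2-\phi_{j-1}^2)+(\tilde g^2-\phi_I^2).$$
The $j$th summand ranges over at most $e^{2\ell_j}$ functions and is bounded in absolute value by $8u_j|\tilde g|$. The last term is indexed by $\theta$ and bounded by $6\tau|\tilde g|$. The deviation is therefore at most
$$c\sqrt t\,\Big\{\sum_{j=1}^Iu_j\sqrt{\ell_j/k}+\tau\sqrt{1\wedge L/k}\Big\}S,$$
and (5) applies again.

**Conclusion.** Let $\kappa=c\sqrt t\,\varepsilon$ with $c$ large enough, and write $a=\|e_\theta\|_e$. By (ii) and (iv), $\|e_\theta\|^2-a^2\le\kappa S$. Hence $\|e_\theta\|\le a+\kappa$ and $S\le2a+\kappa$.

Next, (i)–(iii), inequality (8) and the bound $\eta\le c\varepsilon$ give
$$\langle e_\theta,\iota(r-r_\theta)\rangle_e\ge\langle e_\theta,\iota(r'-r_\theta)\rangle_e-3\eta\lambda^{-1}P_n|g|-3\eta\|\tilde g\|_m\ge-\kappa S .$$
Let $R=\|G_\theta+\iota r-G^*\|_e=\|e_\theta+\iota(r-r_\theta)\|_e$. By Cauchy–Schwarz, $Ra\ge a^2-\kappa(2a+\kappa)$. If $a>\kappa$, this gives $a\le R+3\kappa$, and that bound is trivial otherwise.

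Thus $\mathcal E_\lambda(f)\le R+4\kappa$ for all $\theta$ and $r$, with probability at least $1-ce^{-t}$. Take $Z=\sup_{\theta,r}(\mathcal E_\lambda(f)-R)_+$ and integrate the tail. ∎

### A.3 Auxiliary lemma

The following bound is standard, and we include the short proof.

**Lemma 2 (Self-normalized deviation).** *For a fixed bounded $\phi$ and $x\ge1$, with probability at least $1-4e^{-x}$,*
$$|(P_n-P)\phi|\le5\sqrt{1\wedge x/n}\,\big(\|\phi\|_n+\|\phi\|_P\big).$$
*The analogous bound holds for $Q_m$.*

*Proof.* For $x\ge n$, use Cauchy–Schwarz. Otherwise, draw an independent copy of the sample. By Chebyshev's and Markov's inequalities, with probability at least $1/2$ it satisfies both $|(P_n'-P)\phi|\le2\|\phi\|_P/\sqrt n$ and $\|\phi\|_n'\le2\|\phi\|_P$. If these hold and the claim fails, then
$$|(P_n-P_n')\phi|>\sqrt{2x/n}\,\big(\|\phi\|_n+\|\phi\|_n'\big).$$
The differences $\phi(x_i)-\phi(x_i')$ are independent and symmetric. Hoeffding's inequality, conditionally on their absolute values, bounds the probability of the last event by $2e^{-x}$. ∎

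### A.4 Recovering the bound (2)

The class $\mathcal F+\mathcal B$ contains translates of both classes. Hence $H(2\delta;\mathcal F)$ and $H(2\delta;\mathcal B)$ are at most $H(\delta;\mathcal F+\mathcal B)$.

Take minimal $2\delta$-nets of $\mathcal F$ and $\mathcal B$, and soft-threshold the members of the second at level $2\delta$. Each $b\in\mathcal B$ then has an approximant $b'$ with $|b'|\le|b|$ and $\|b-b'\|_\infty\le4\delta$. Passing to these finite classes increases $A_\lambda^{1/2}$ by at most $6\delta/\sqrt\lambda$. The new auxiliary class has squared entropy integral at most $B^2H(2\delta;\mathcal B)/n_\lambda$.

Apply Theorem 1 to the finite classes, with net radius zero. Since $\mathcal E_\lambda\le2B/\sqrt\lambda$, the increase contributes at most $24B\delta/\lambda$ after squaring. This gives the right-hand side of (2).

## Appendix B. Proof of Theorem 2

**Notation.** If $k<6L$, the claim follows from $\mathcal E_\lambda^2\le4B^2$. So assume $k\ge6L$. In this appendix, put
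$$\varepsilon=B\sqrt{L/k}+\mathcal D_k(\mathcal B)+\delta,\qquad d_j=u_j\sqrt{(\ell_j+L)/k}.$$
Inequality (5) holds for the present $k$ as well, and gives $\eta+\sum_{j=1}^Jd_j\le c\varepsilon$.

Let $\mathcal H=\{(f+f')/2-f'':f,f',f''\in\mathcal F_\delta\}$, and write $v=1-\lambda w$. For a small universal constant $\kappa\le1/24$ chosen below, the tests are
$$\Phi_0=\{\kappa\}\cup\Big\{-\frac{\kappa h^2}{B^2},\,-\frac{\kappa vh^2}{B^2}:h\in\mathcal H\Big\},\qquad \Phi_j=\Big\{\frac{\kappa d_j}{\varepsilon u_j^2}\,ah:a\in\mathcal A_j,\ h\in\mathcal H\Big\}\quad(1\le j\le J).$$
If $\rho=0$, only $\Phi_0$ is used. Each $\phi\in\Phi_j$ receives capital $C_0(\phi)=2^{-j-1}/|\Phi_j|$, so that $\log(1/C_0(\phi))\le c(\ell_j+L)$.

Define two random positive measures on $\mathcal X\times[0,W]$ by
$$\nu_P(\phi)=\frac1T\sum_{i=1}^TP\big[w_i\,\phi(\cdot,w_i)\big],\qquad \nu_Q(\phi)=\frac1T\sum_{i=1}^TQ\big[v_i\,\phi(\cdot,w_i)\big].$$
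Put $\Delta=\nu_P-\nu_Q$ and $M=\nu_P+\nu_Q$.

### B.1 Main argument

Two lemmas control the last two terms in Proposition 1.

**Lemma 3 (Calibration).** *For $x>0$, with probability at least $1-4e^{-x}$, every test satisfies*
$$\Delta(\phi)\le3M(\phi^2)+\frac{24}{k}\Big(x+\log\frac1{C_0(\phi)}\Big).$$

**Lemma 4 (Weighted regression).** *With probability at least $1-e^{-tL}$, every $f_0\in\mathcal F_\delta$ satisfies*
$$\nu_P\big[(\tilde f-f^*)^2-(f_0-f^*)^2\big]\le-\tfrac1{20}\nu_P\big[(\tilde f-f_0)^2\big]+ct(B^2+\sigma^2)\frac{WL}{n}.$$

We work on the intersection of these events, with $x=tL$. Until $\kappa$ is chosen, the constants $c$ do not depend on it.

The constant test gives $\Delta(1)\le3\kappa M(1)+ct/\kappa$. Since $M(1)\le\Delta(1)+2$, we get $M(1)\le ct/\kappa$. The other tests in $\Phi_0$ give, for $h\in\mathcal H$,
$$\max\{-\Delta(h^2),-\Delta(vh^2)\}\le12\kappa M(h^2)+ct\varepsilon^2/\kappa. \tag{9}$$
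As $M(h^2)=2\nu_P(h^2)-\Delta(h^2)$, it follows that
$$M(h^2)\le4\nu_P(h^2)+ct\varepsilon^2/\kappa. \tag{10}$$
The tests in $\Phi_j$ give, for $a\in\mathcal A_j$,
$$\Delta(ah)\le d_j\big\{27\kappa M(h^2)/\varepsilon+ct\varepsilon/\kappa\big\}. \tag{11}$$
Finally, every $r$ with $\|r\|_\infty\le\eta$ satisfies
$$\Delta(rh)\le\eta\sqrt{M(1)M(h^2)}\le\kappa M(h^2)+ct\varepsilon^2/\kappa^2. \tag{12}$$

Take any $(f,b)\in\mathcal F\times\mathcal B$ of finite risk, and choose $f_0\in\mathcal F_\delta$ within $\delta$ of $f$. Put $b_0=b+f-f_0$ and $h=\tilde f-f_0\in\mathcal H$. Then $\mathcal R_\lambda(f_0,b_0)\le\mathcal R_\lambda(f,b)+3B\delta$.

The function $b_0$ is the sum of one link from each $\mathcal A_j$ and a remainder bounded by $\eta$. So (9), (11) and (12) give
$$\Delta(2b_0h-vh^2)\le c\kappa M(h^2)+ct\varepsilon^2/\kappa^2 .$$
By (10), we can fix $\kappa$ so small that the right side is at most $\frac1{20}\nu_P(h^2)+ct\varepsilon^2$.

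Now apply (1) and Proposition 1 with each $w_i$, and average over $i$:
$$\mathcal E_\lambda^2(\tilde f)\le\mathcal R_\lambda(f_0,b_0)+\nu_P\big[(\tilde f-f^*)^2-(f_0-f^*)^2\big]+\Delta(2b_0h-vh^2).$$
The negative term in Lemma 4 cancels $\frac1{20}\nu_P(h^2)$. The event does not depend on $(f,b)$, so we may take the infimum. Using $\delta^2\le B\delta$ gives the stated bound, and integrating the tail gives the bound in expectation. ∎

### B.2 Proof of Lemma 3

First suppose that both samples are infinite and the marks are not redrawn. Write $\mathbb E_i$ for expectation given the first $i-1$ rounds. With $\bar\phi$ evaluated at $(x,w_i(x))$,
$$\mathbb E_iU_i(\phi)=\frac1{1+W}\int\bar\phi\,(w_ip-v_iq),\qquad \mathbb E_iU_i^2(\phi)\le\frac1{1+W}\int\bar\phi^2\,(w_ip+v_iq). \tag{13}$$

Let $F(x)=\sum_\phi C_{i-1}(\phi)\bar\phi(x,w_i(x))$. We claim that $F\cdot(w_ip-v_iq)\le0$ pointwise. If $F(x)>0$, then minimality and continuity force $w_i(x)=0$, and the second factor equals $-q(x)$. If $F(x)<0$, then $w_i(x)=W$, and the second factor is nonnegative by (3).

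Hence $\sum_\phi C_i(\phi)$ is a nonnegative supermartingale. With probability at least $1-e^{-x}$, every test therefore satisfies
$$\prod_{i=1}^T(1+U_i(\phi))\le e^x/C_0(\phi).$$

For $|u|\le1/2$ we have $(1+u)^{-1}\le1-u+2u^2$. Thus, for each test, the variable
$$\prod_{i=1}^T\frac{\exp(\mathbb E_iU_i-2\mathbb E_iU_i^2)}{1+U_i}$$
has mean at most one. By Markov's inequality and a union bound, with probability at least $1-e^{-x}$ it is at most $e^x/C_0(\phi)$ for all $\phi$.

Multiply the two bounds and take logarithms. Using (13) and $T\ge(1+W)k/12$, we get
$$\Delta(\bar\phi)\le2M(\bar\phi^2)+\frac{24}k\Big(x+\log\frac1{C_0(\phi)}\Big).$$
Since $|\phi-\bar\phi|\le\phi^2$, the claimed inequality holds with probability at least $1-2e^{-x}$.

The expected numbers of source and target marks are at most $n/6$ and $m/6$. By Markov's inequality, the marks are accepted with probability at least $1/2$. The actual procedure is the idealized one conditioned on acceptance, which at most doubles the failure probability. ∎

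### B.3 Proof of Lemma 4

Condition on the weights, which are independent of the last $\lceil n/2\rceil$ source observations. For functions of $x$ alone, $\nu_P(g)=P(\hat wg)$.

The parallelogram identity and the definitions of $f_1,f_2$ give
$$\|y-\tilde f\|_{\hat w}^2-\|y-f_0\|_{\hat w}^2\le-\tfrac18\big(\|f_1-f_0\|_{\hat w}^2+\|f_2-f_1\|_{\hat w}^2\big)\le-\tfrac1{10}\|\tilde f-f_0\|_{\hat w}^2. \tag{14}$$
The last step uses $\tilde f-f_0=(f_1-f_0)+\frac12(f_2-f_1)$ and Cauchy–Schwarz.

Fix $f_0,f,f'\in\mathcal F_\delta$, and put $h=(f+f')/2-f_0$. For a single observation, let
$$X=\hat w\big\{(y-f_0-h)^2-(y-f_0)^2+\tfrac1{10}h^2\big\}=X_0-2\hat wh\xi,$$
where $X_0$ depends only on the covariate and $|X_0|\le7B\hat w|h|$.

Set $\gamma^{-1}=1280\,W(B^2+\sigma^2)$. Sub-Gaussianity gives $\mathbb Ee^{-\gamma X}\le\mathbb Ee^{V}$, where $V=-\gamma X_0+2\gamma^2\sigma^2\hat w^2h^2$. We have $|V|\le8\gamma B\hat w|h|\le1$, so $e^V\le1+V+V^2$. Therefore
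$$\mathbb Ee^{-\gamma X}\le\exp\big\{-\gamma\big(\mathbb EX_0-\tfrac1{20}\nu_P(h^2)\big)\big\}.$$
Apply Chernoff's bound and a union bound over the at most $e^{3L}$ triples. With probability at least $1-e^{-tL}$, the quantity $\mathbb EX_0-\frac1{20}\nu_P(h^2)$ exceeds the sample mean of $X$ by at most $8tL/(\gamma n)$, for every triple.

For $h=\tilde f-f_0$, that sample mean is nonpositive by (14). Moreover $\mathbb EX_0=\nu_P[(f_0+h-f^*)^2-(f_0-f^*)^2]+\frac1{10}\nu_P(h^2)$. The claim follows. ∎

## Appendix C. Proof of Corollary 1

The auxiliary classes below are $2B$-bounded, so we apply the theorems with $2B$ in place of $B$.

**Parts (a) and (b).** We use the entropy bound $\log N(u;C_d^\beta(K))\lesssim u^{-d/\beta}$ [VW96, Theorem 2.7.1] and the volumetric bound $N(u;\mathcal F)\le(1+2B/u)^D$.

For (a), take $\lambda=0$ and $\mathcal B=C_d^\beta(K)-\mathcal F$. For (b), take $W=1/\lambda$ and
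$$\mathcal B=\{v(g-f):\ v\in C_d^\gamma(K),\ 0\le v\le1,\ g\in C_d^\beta(K),\ f\in\mathcal F\}.$$
In each case $\mathcal B$ contains an optimal offset for every $f\in\mathcal F$, so $A_\lambda=\inf_{f\in\mathcal F}\mathcal E_\lambda^2(f)$.

Covering each factor separately gives $H(u;\mathcal B)\lesssim1+D\log(1+cB/u)+u^{-\alpha}$, with $\alpha=d/\beta$ in (a) and $\alpha=d/(\beta\wedge\gamma)$ in (b). Hence $\mathcal D_k^2(\mathcal B)\lesssim D/k+\psi_\alpha(k)$. Apply Theorem 2 with $\delta=B/k$ and $L=H(\delta;\mathcal F)$.

**Part (c).** We use the following consequence of [SH20, Theorem 5 and Lemma 5]. For every sufficiently large $N$, there is a class of ReLU networks of depth $O(\log N)$, width $O(N)$ and sparsity $O(N\log N)$ with two properties. It approximates every member of $C_d^\beta(K)$ uniformly to within $\rho=O(N^{-\beta/d})$, and its entropy at scale $\rho$ is $O(N\log^3N)$. Clipping the output to $[-B,B]$ preserves both.

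Let $\mathcal B$ be the sup-norm ball of radius $\rho$. Then $A_\lambda\le\rho^2$ and $\mathcal D_{n_\lambda}(\mathcal B)\le\rho$. Apply Theorem 1 with $\delta=\rho$ and $N\asymp(\lambda n)^{d/(2\beta+d)}$. ∎

## Appendix D. Proofs of Theorem 3 and Proposition 2

### D.1 Proof of Theorem 3

The upper bound follows from (4) with $\delta=(\lambda n)^{-1/(2+\alpha_F)}$. For the lower bound, it suffices to obtain each term separately. Both constructions use finite covariate sets and standard Gaussian noise. They include a point $o$ at which all functions vanish.

**The auxiliary term.** We hide which part of the target is covered by the source, as in the hardness results of [BU12]. An algebraic construction keeps the entropy of the offsets small.

Let $k=n_\lambda$, and fix an integer $D\in[1,k]$. Let $\mathbb F$ be the smallest finite field of size $\mathsf q\ge64C$, and put $N=4D+1$. The covariate space consists of $o$ and two copies $\mathcal X_+,\mathcal X_-$ of $\mathbb F^N\times\mathbb F$. For $a\in\mathbb F^N$, the graph $S_a=\{(x,a\cdot x)\}$ occupies a fraction $1/\mathsf q$ of a copy.

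Let $f^*=\pm\tau$ on $\mathcal X_\pm$, with $\tau$ chosen below. Let $\mathcal F=\{f_+,f_-\}$, where $f_\pm$ is the constant $\pm\tau$ away from $o$.

Put $\omega=D/(2k)$. Each copy has mass $\omega$ under $Q$ and mass $\lambda\omega$ under $P$, and the remaining mass is at $o$. Call $P$ *scarce* if $\lambda n\le m$, and call $Q$ scarce otherwise. For $s\in\{+,-\}$ and $a\in\mathbb F^N$, define problem $(s,a)$ as follows:

- On $\mathcal X_s$, both distributions are uniform.
- On $\mathcal X_{-s}$, the scarce distribution is uniform on $S_a$, and the other is uniform on the whole copy.

The offset $b_{s,a}$ vanishes outside $\mathcal X_{-s}$. On that copy it equals $-2s\tau\mathbf 1_{S_a}$ if $P$ is scarce, and $-2s\tau\mathbf 1_{S_a^c}$ otherwise. In the first case the source residual of $f_s+b_{s,a}$ is zero. In the second case the target penalty is zero. In both,
$$\mathcal R_\lambda(f_s,b_{s,a})=4\tau^2\omega/\mathsf q\le\tau^2\omega/(16C).$$
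Let $\mathcal B$ consist of these $2\mathsf q^N$ offsets, and set $2\tau=(\log|\mathcal B|)^{-1/\alpha_B}\le1$. Both classes have diameter at most $2\tau$, so they satisfy the entropy constraints.

Let $\mathbb P_s$ be the law of the data when $a$ is uniformly random. Let $\mathbb P_0$ be the law when both distributions are uniform on both copies. The number of observations from the scarce distribution that fall in $\mathcal X_{-s}$ has mean $\omega k=D/2$. It exceeds $4D$ with probability at most $1/8$.

If it does not exceed $4D$, the first coordinates of these observations are linearly independent, except with probability at most $\mathsf q^{4D-N}\le1/8$. Given independence, their last coordinates are independent and uniform under $\mathbb P_s$, exactly as under $\mathbb P_0$. The labels add no information, because $f^*$ is the same in all problems. Hence $\mathrm{TV}(\mathbb P_s,\mathbb P_0)\le1/4$ and $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/2$.

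An estimator in $\operatorname{conv}(\mathcal F)$ equals some constant $\hat\theta$ away from $o$. By the last bound, there is a problem $(s,a)$ in which $s\hat\theta\le0$ with probability at least $1/4$. On $\mathcal X_s$ we have $pq/(p+\lambda q)=q/2$, so this event implies $\mathcal E_\lambda^2(\hat f)\ge\tau^2\omega/2$. Therefore
$$\mathbb E\,\mathcal E_\lambda^2(\hat f)-CA_\lambda\ge\frac{\tau^2\omega}{16}\asymp\frac{D^{1-2/\alpha_B}}{k}.$$
Take $D=1$ if $\alpha_B\le2$, and $D=\lfloor k\rfloor$ otherwise.

**The main-class term.** This is the standard effective-sample-size argument; compare [MPW23]. Put $D=\lceil(\lambda n)^{\alpha_F/(2+\alpha_F)}\rceil$ and $2\tau=D^{-1/\alpha_F}$. Let $Q$ be uniform on $D$ points and $P=\lambda Q+(1-\lambda)\delta_o$. Take $\mathcal F=\{\pm\tau\}^D$, $\mathcal B=\{0\}$ and $f^*\in\mathcal F$.

The entropy constraints hold, $A_\lambda=0$, and $\mathcal E_\lambda^2(f)=\frac12\|f-f^*\|_Q^2$. Two problems that differ in one sign have Kullback–Leibler divergence $2\lambda n\tau^2/D\le1/2$, and so total variation distance at most $1/2$. Under the uniform prior on $\mathcal F$, each sign is therefore missed with probability at least $1/4$. The Bayes risk is at least $\tau^2/8\asymp(\lambda n)^{-2/(2+\alpha_F)}$. ∎

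### D.2 Proof of Proposition 2

Put $D=\lfloor n^{\alpha/(2+\alpha)}\rfloor$ and $\tau=\frac1{10}\sqrt{D/n}$. Let $P=Q$ be uniform on $\{1,\dots,D\}$, and let $f^*=0$. Take
$$\mathcal F=\{0,\tau\},\qquad \mathcal B=\{0\}\cup\big\{b_\omega=\tau(\omega/4-1):\omega\in\{\pm1\}^D\big\}.$$
Then $A_1=0$. For $D\ge2$ we have $\log|\mathcal B|\le D$, and the diameter of $\mathcal B$ is $5\tau/4\le D^{-1/\alpha}$. So the entropy condition holds.

Let $\bar\xi$ be the average noise. For every $\omega$,
$$\widehat{\mathcal L}(0,b_\omega)-\widehat{\mathcal L}(\tau,b_\omega)\ge\tau^2/2+2\tau\bar\xi .$$
Since $\sqrt n\,\tau\to\infty$, the right side is positive with probability tending to one.

Next put $S_j=\sum_{i:x_i=j}\xi_i$ and $\Sigma=n^{-1}\sum_j|S_j|$. Choosing $\omega_j$ with $\omega_jS_j=|S_j|$ gives
$$\widehat{\mathcal L}(\tau,b_\omega)-\widehat{\mathcal L}(0,0)\le\tfrac{13}{8}\tau^2-\tfrac12\tau\Sigma .$$
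By Chernoff's bound, each of the $D$ points is observed at least $n/(2D)$ times with probability tending to one. Given such a design, $\Sigma$ has mean at least $\sqrt{D/(\pi n)}>5\tau$ and variance at most $1/n=100\tau^2/D$. The last display is thus negative with probability tending to one.

On the intersection of these events, no minimizer has $f=0$. Then $\mathcal E_1^2(\hat f_{\rm TILT})=\tau^2/2\asymp n^{-2/(2+\alpha)}$. ∎
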